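\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Five Gradients Inequality on $\CD(K,\infty)$ Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
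We prove the five gradients inequality of optimal transport on every $\CD(K,\infty)$ probability space, for costs $h(d)$ with $h'(0)=0$ and $h''>0$. The space may be branching, non-Riemannian and infinite-dimensional. The densities are assumed Lipschitz and bounded away from $0$ and $\infty$, and the potentials bounded and Lipschitz; on bounded $\RCD$ spaces all $W^{1,2}$ densities are allowed. The inequality is the derivative of a parallelogram inequality for the entropy, which we show to be equivalent to $\CD(K,\infty)$. We deduce the dissipation of generalized Fisher informations along the JKO scheme and, on bounded spaces, $BV$ estimates for JKO steps and Wasserstein projections.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho_0,\rho_1$ be Sobolev probability densities on a bounded convex domain of $\R^n$, with Kantorovich potentials $(\varphi,\psi)$. The five gradients inequality of De Philippis, M\'esz\'aros, Santambrogio and Velichkov \cite{DMSV} states that
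\begin{equation}\label{eq:classical}
\int \nabla H(\nabla\varphi)\cdot\nabla\rho_0+\int\nabla H(\nabla\psi)\cdot\nabla\rho_1\ \ge\ 0
\end{equation}
for every radial convex function $H$. When both $H$ and the cost are quadratic, this expresses the geodesic convexity of the entropy. Its strength is that $H$ need not be related to the cost. The choice $H=|\cdot|$ gives $BV$ estimates for the JKO scheme \cite{JKO}, and other choices give Sobolev and Lipschitz estimates.

Caillet and Coudreuse \cite{CC} recently built a discrete Bakry--\'Emery method on two inputs: the geodesic convexity of the entropy, and \eqref{eq:classical} for a general cost. The first input makes sense on any metric measure space, where it is the curvature condition $\CD(K,\infty)$ of Lott--Villani \cite{LV} and Sturm \cite{Sturm}. The known proofs of the second require a smooth structure.

In this paper we show that the first input implies the second. The main step is an inequality without derivatives. Geodesic convexity concerns interpolations in which all particles cover the same fraction of their path. We prove that it extends to interpolations in which this fraction depends on the length of the path, provided that two complementary interpolations are taken together.

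\subsection{Statement of the Main Results}

The following notation is used throughout.
\begin{itemize}
\item $(X,d)$ is a complete separable metric space, $m$ is a Borel probability measure with full support, and $K\in\R$. The entropy relative to $m$ is $\Ent$. For a random point $z$, $\Ent(z)$ is the entropy of its law.
\item A \emph{cost function} is a function $h\in C^1([0,\infty))\cap C^2((0,\infty))$ with $h(0)=h'(0)=0$ and $h''>0$. We set $v=(h')^{-1}$. A transport plan is \emph{$h$-optimal} if it has finite and minimal cost for $h(d(x,y))$.
\item A \emph{splitting} is a pair of nondecreasing functions $a,b:[0,\infty)\to[0,\infty)$ with $a(\ell)+b(\ell)=\ell$.
\item $H:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. Its left derivative is $H'$, and $H'(0):=0$.
\item A probability density $\rho$ is \emph{regular} if $\log\rho$ is bounded and Lipschitz.
\end{itemize}

Let $\pi$ be a plan with marginals $\mu_0,\mu_1$. An \emph{$(a,b)$-parallelogram over $\pi$} is a random quadruple $(x,z_a,z_b,y)$ such that $x\sim\mu_0$, $y\sim\mu_1$, the length $\ell=d(x,y)$ has the same law as under $\pi$, and almost surely
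\[
d(x,z_a)=d(z_b,y)=a(\ell),\qquad d(x,z_b)=d(z_a,y)=b(\ell).
\]
If $\pi$ is $h$-optimal, then so is the law of $(x,y)$.

\begin{theorem}[Parallelogram inequality]\label{thm:par}
The following are equivalent.
\begin{enumerate}
\item[(i)] $(X,d,m)$ satisfies $\CD(K,\infty)$.
\item[(ii)] For every cost function $h$, every splitting $(a,b)$, and every $h$-optimal plan $\pi$ with $\int d^2\dd\pi<\infty$ whose marginals $\mu_0,\mu_1$ have finite entropy, some $(a,b)$-parallelogram over $\pi$ satisfies
\begin{equation}\label{eq:par}
\Ent(z_a)+\Ent(z_b)\le\Ent(\mu_0)+\Ent(\mu_1)-K\int a(d)\,b(d)\dd\pi .
\end{equation}
\end{enumerate}
\end{theorem}

If $m$ is the Gaussian measure of variance $1/K$ on $\R$ and $\mu_0,\mu_1$ are translates of $m$, then \eqref{eq:par} is an equality for every splitting.

To state the differential form, let $|Df|$ be the minimal weak upper gradient of $f$, and set
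\[
\partial_\varphi f:=\lim_{\eps\downarrow0}\frac{|D(\varphi+\eps f)|-|D\varphi|}{\eps},
\qquad
\nabla H(\nabla\varphi)\cdot\nabla f:=H'(|D\varphi|)\,\partial_\varphi f .
\]
On a Riemannian manifold or an $\RCD$ space, the last expression equals $H'(|\nabla\varphi|)\langle\nabla\varphi,\nabla f\rangle/|\nabla\varphi|$, as in \eqref{eq:classical}.

\begin{theorem}[Five gradients inequality]\label{thm:five}
Let $(X,d,m)$ satisfy $\CD(K,\infty)$. Let $\pi$ be an $h$-optimal plan between $\rho_0m$ and $\rho_1m$, with bounded Lipschitz Kantorovich potentials $(\varphi,\psi)$. Assume either that $\rho_0,\rho_1$ are regular, or that $X$ is a bounded $\RCD(K,\infty)$ space and $\rho_0,\rho_1\in W^{1,2}(X)$. Then
\begin{equation}\label{eq:five}
\int\big[\nabla H(\nabla\varphi)\cdot\nabla\rho_0+\nabla H(\nabla\psi)\cdot\nabla\rho_1\big]\dd m
\ \ge\ K\int H'(h'(d))\,d\dd\pi .
\end{equation}
\end{theorem}

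Given a probability density $f$ and a convex function $F$, one step of the JKO scheme is the problem
\begin{equation}\label{eq:JKO}
\min\Big\{\int F(\rho)\dd m+\cT_h(\rho m,fm)\ :\ \rho\ge0,\ \int\rho\dd m=1\Big\},
\end{equation}
where $\cT_h$ is the optimal transport cost. We write $\TV$ for the total variation, and $\cI_H(\rho)=\int H(|D\log\rho|)\rho\dd m$ for the generalized Fisher information.

\begin{theorem}[Estimates for the JKO scheme]\label{thm:JKO}
Let $(X,d,m)$ satisfy $\CD(K,\infty)$.
\begin{enumerate}
\item Assume that $X$ is bounded and $\TV(f)<\infty$. Let $F:[0,\infty)\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and superlinear, with $F(1)<\infty$. Then there are a minimizer $\rho$ of \eqref{eq:JKO} and an $h$-optimal plan $\pi$ between $\rho m$ and $fm$ such that
\begin{equation}\label{eq:BV}
\TV(\rho)+K\int d\dd\pi\le\TV(f).
\end{equation}
\item Let $F(s)=s\log s$ and let $f$ be regular. Then the minimizer $\rho$ of \eqref{eq:JKO} is regular and, with $p=|D\log\rho|$,
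\begin{equation}\label{eq:Fisher1}
\cI_H(\rho)+K\int H'(p)\,v(p)\,\rho\dd m\le\cI_H(f).
\end{equation}
If moreover $h''\ge-K$, then
\begin{equation}\label{eq:Fisher2}
\int H\big(p+Kv(p)\big)\,\rho\dd m\le\cI_H(f).
\end{equation}
\end{enumerate}
\end{theorem}

Part (1) covers the porous medium energies. It also covers the Wasserstein projection onto $\{\rho\le\lambda\}$ for $\lambda\ge1$, by taking $F=0$ on $[0,\lambda]$ and $F=+\infty$ elsewhere.

\subsection{A Remark on the hypotheses}

We use $\CD(K,\infty)$ in its weak form, which asks for convexity along one geodesic only. Such spaces can branch heavily, and optimal maps need not exist \cite{Magnabosco}. For this reason a parallelogram is allowed to pair the endpoints differently from $\pi$, and Theorem~\ref{thm:JKO}(1) concerns some minimizer. The minimizer is unique when $F$ is strictly convex.

Bounded Lipschitz potentials exist whenever $X$ is bounded, and in any $X$ for the JKO steps of Proposition~\ref{prop:JKO}. In $\R^n$ the inequality \eqref{eq:classical} is known for all $W^{1,1}$ densities. We do not reach this class in Theorem~\ref{thm:five}, but regular densities suffice to treat all $BV$ data in Theorem~\ref{thm:JKO}.

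\subsection{Comparison with the Literature}

Inequality \eqref{eq:classical} and the resulting $BV$ estimates were proved in \cite{DMSV} for the quadratic cost, and by Caillet \cite{Caillet} for other radial costs. Di Marino, Murro and Radici \cite{DMR} treated Lie groups and compact Riemannian manifolds, where they found the curvature terms in \eqref{eq:five} and \eqref{eq:BV}. To our knowledge the inequality had not been established under a synthetic curvature bound, even on $\RCD(K,N)$ spaces.

Our derivation of Theorem~\ref{thm:JKO} from Theorem~\ref{thm:five} follows the Euclidean arguments of \cite{DMSV,DS,CS,CC}. For a measure $e^{-V}$ with $D^2V\ge K\ge0$ on a convex domain, \eqref{eq:Fisher1} is the one-step dissipation estimate of \cite{CC}. It is the tangent line approximation of \eqref{eq:Fisher2}.

Passing from a quadratic $H$ to a general one is a transport counterpart of the self-improvement of the Bakry--\'Emery condition, known on $\RCD$ spaces \cite{Savare} and on Finsler manifolds \cite{Ohta}. Those proofs use a linear or linearized heat semigroup. Our proof of Theorem~\ref{thm:par} uses no flow.

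Two ideas in that proof come from Cavalletti \cite{Cavalletti} and Cavalletti--Milman \cite{CM}. The first is to slice a transport along the level sets of a potential, which separates a transversal and a longitudinal Jacobian. The second is that the longitudinal part obeys a purely metric monotonicity property. With this method Akdemir, Cavalletti, Colinet, McCann and Santarcangelo \cite{ACCMS} showed that $\CD(K,N)$ does not depend on the transport exponent. These works assume $N<\infty$ and a non-branching condition. We replace their analysis along individual geodesics by conditional entropies and a random time shift, which need neither assumption. Finally, inequalities of the shape \eqref{eq:par} are known for monotone and Knothe couplings on integer lattices \cite{GRST,Slomka}.

\subsection{The Proof in the smooth case}

The following formal computation is not used later, but it explains the strategy. On $\R^n$ with the Lebesgue measure, put $u=-\varphi$. Then $z_a=x+\nabla A(\nabla u)$ and $z_b=x+\nabla B(\nabla u)$, where $A,B$ are radial and convex, with radial derivatives $a\circ v$ and $b\circ v$. With $P=D^2A$, $Q=D^2B$ and $S=D^2u$, inequality \eqref{eq:par} follows from
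\[
\det(I+PS)\,\det(I+QS)\ge\det(I+(P+Q)S).
\]
This holds because the mixed derivative of $\log\det(I+(sP+tQ)S)$ in $(s,t)$ is $-\operatorname{tr}(PNQN)\le0$, where $N=S(I+(sP+tQ)S)^{-1}$ is symmetric.

A Schur complement in the direction of motion gives
\[
\det(I+PS)=Y(a)\,\big(1+(a\circ v)'\,\kappa(a)\big),
\]
where $Y(s)$ is the area element at distance $s$ from a level set of $u$. The determinant inequality then follows from two facts, both of which have a meaning without matrices.
\begin{enumerate}
\item The function $Y$ is log-concave. This is geodesic convexity for a transport of constant length along a distance function.
\item The function $\kappa$ is nonincreasing. This comes from the triangle inequality.
\end{enumerate}

\section{Preliminaries}

\subsection{Optimal transportation}

We use the standard theory in \cite[Chapters 4--6]{Villani}: duality, stability, gluing, and the optimality of restrictions of an optimal plan. Kantorovich potentials satisfy $\varphi(x)+\psi(y)\le h(d(x,y))$, with equality almost everywhere for every optimal plan. Wasserstein geodesics are laws of random geodesics \cite{Lisini}, so the curvature condition can be stated as follows.

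\begin{definition}
The space satisfies $\CD(K,\infty)$ if, for all $\mu_0,\mu_1$ with finite entropy and finite second moment, there is a random constant speed geodesic $(\gamma_t)_{t\in[0,1]}$ such that $(\gamma_0,\gamma_1)$ is a $W_2$-optimal coupling of $\mu_0,\mu_1$ and
\begin{equation}\label{eq:CD}
\Ent(\gamma_t)\le(1-t)\Ent(\mu_0)+t\Ent(\mu_1)-\tfrac K2t(1-t)W_2^2(\mu_0,\mu_1)
\end{equation}
for all $t$. We call $\gamma$ a \emph{$\CD$ geodesic}. The space is $\RCD(K,\infty)$ if in addition $W^{1,2}(X)$ is a Hilbert space.
\end{definition}

The next result is needed only in Section~\ref{sec:app}.

\begin{theorem}[Rajala \cite{Rajala}; see also \cite{GN}]\label{thm:Rajala}
In a $\CD(K,\infty)$ space, let $\mu_0,\mu_1\le\lambda m$ be supported in a set of diameter $R$. Then they are joined by a $W_2$-geodesic with $\mu_t\le C(K,R)\lambda m$ for all $t$.
\end{theorem}

\subsection{Functionals over probabilities}

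The entropy is $\Ent(\rho m)=\int\rho\log\rho\dd m$, and $+\infty$ for measures that are not absolutely continuous. It is nonnegative and weakly lower semicontinuous, and its sublevel sets are tight.

For a random variable $J$, let $\Ent(z|J)$ be the average entropy of the conditional law of $z$ given $J$. If $J$ takes finitely many values and $\Sh$ denotes Shannon entropy, the chain rule gives
\begin{equation}\label{eq:chain}
\Ent(z)=\Ent(z|J)-\Sh(J)+\Sh(J|z).
\end{equation}
In particular, the law of $z$ conditioned on an event $A$ has entropy at most
\begin{equation}\label{eq:condition}
\big(\Ent(z)+\Sh(\mathbf 1_A)\big)/\mathbb P(A),
\end{equation}
and $\Sh(\mathbf 1_A)\to0$ as $\mathbb P(A)\to1$. These facts hold for any reference probability measure.

From \cite{AGS,Gigli} we use the following properties of a Lipschitz function $f$. The weak gradient $|Df|$ is bounded a.e.\ by the ascending slope of $f$, hence by the slope $\lip f$. There are Lipschitz functions $f_n\to f$ with $\lip f_n\to|Df|$ in $L^2$. For a random geodesic of bounded length whose time marginals are at most $Cm$, almost surely
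\begin{equation}\label{eq:wug}
|f(\gamma_1)-f(\gamma_0)|\le d(\gamma_0,\gamma_1)\int_0^1|Df|(\gamma_t)\dd t .
\end{equation}
The limit defining $\partial_\varphi f$ exists a.e.\ by convexity; the product $|D\varphi|\,\partial_\varphi f$ is written $D^+f(\nabla\varphi)$ in \cite{Gigli}. For $C^1$ functions $\alpha,\beta$ with $\alpha$ increasing,
\begin{equation}\label{eq:calculus}
|\partial_\varphi f|\le|Df|,\qquad
\partial_\varphi\alpha(f)=\alpha'(f)\,\partial_\varphi f,\qquad
\partial_\varphi\beta(\varphi)=\beta'(\varphi)|D\varphi| .
\end{equation}

The total variation $\TV(f)$ is the infimum of $\liminf\int\lip f_n\dd m$ over bounded Lipschitz functions $f_n\to f$ in $L^1$ \cite{AD}. It is convex and lower semicontinuous on $L^1$, and $\TV(f)\le\int|Df|\dd m$ for bounded Lipschitz $f$.

\subsection{One-Step JKO Scheme}

The next fact is classical in $\R^n$. We include a proof because $X$ need not be locally compact.

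\begin{proposition}\label{prop:JKO}
Let $F$ be convex on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $F''>0$, and let $f$ be regular. Then \eqref{eq:JKO} has a unique minimizer $\rho$. It is regular, and there are bounded Lipschitz potentials $(\varphi,\psi)$ between $\rho m$ and $fm$ with $\varphi=-F'(\rho)$.
\end{proposition}

\begin{proof}
Put $u_-=F'(\inf f)$ and $u_+=F'(\sup f)$. Let $G\in C^1(\R)$ satisfy $G'=(F')^{-1}$ on $[u_-,u_+]$, with $G'$ constant on each side of this interval. For bounded continuous $u$ set $Qu(y)=\inf_x\{u(x)+h(d(x,y))\}$, so that $Qu\le u$. We maximize
\[
\int Qu\,f\dd m-\int G(u)\dd m .
\]
Since $Q(u\wedge u_+)\ge Qu-(u-u_+)_+$ and $Q(u\vee u_-)\ge Qu+(u_--u)_+$, truncating $u$ to $[u_-,u_+]$ does not decrease this quantity. Neither does replacing $u$ by $\sup_y\{Qu(y)-h(d(\cdot,y))\}$, which lies between $Qu$ and $u$ and has the same transform. Only pairs at bounded distance matter in these transforms, so $u$ and $Qu$ are now uniformly Lipschitz. A maximizer therefore exists, by pointwise compactness and dominated convergence.

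Set $\rho=G'(u)$, $\varphi=-u$ and $\psi=Qu$. Bounded admissible pairs form a convex set, so first order optimality shows that $(\varphi,\psi)$ maximizes $\int\varphi\rho\dd m+\int\psi f\dd m$ among them. Adding opposite constants gives $\int\rho\dd m=1$, and by duality $(\varphi,\psi)$ are Kantorovich potentials. Any competitor $\tilde\rho$ satisfies
\[
\cT_h(\tilde\rho m,fm)\ge\cT_h(\rho m,fm)-\int F'(\rho)(\tilde\rho-\rho)\dd m .
\]
By the strict convexity of $F$, $\rho$ is the unique minimizer.
\end{proof}

\section{Proof of Theorem \ref{thm:par}}

We assume $\CD(K,\infty)$ and prove (ii). The converse is shown in Section~\ref{sec:Wq}. The proof has four steps.
\begin{enumerate}
\item We reduce to a compactly supported plan in which every point moves.
\item We construct interpolations whose entropy is almost that of the endpoints for short times.
\item We compute how the entropy changes when a time variable is replaced by a level of the potential.
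\item We apply \eqref{eq:CD} on each level, and compare the four Jacobians given by the third step.
\end{enumerate}

\subsection{Reduction to rays of positive length}

\begin{lemma}\label{lem:reduction}
It suffices to prove \textup{(ii)} when $a\in C^1$, $0<a'<1$, and $\pi$ has compact support contained in $\{d>0\}$.
\end{lemma}

\begin{proof}
Choose compact sets $B_n\subset\{d=0\}\cup\{d\ge1/n\}$ with $\pi(B_n)\to1$, and let $\pi_n$ be $\pi$ conditioned on $B_n$. Choose $C^1$ splittings with $0<a_n'<1$ and $a_n\to a$ locally uniformly. Suppose that (ii) holds for $\pi_n$ and $(a_n,b_n)$. By \eqref{eq:condition} and dominated convergence, the upper limit of the right-hand sides is at most the right-hand side of \eqref{eq:par}. The parallelograms are then tight. Any limit is an $(a,b)$-parallelogram over $\pi$, and it satisfies \eqref{eq:par} by lower semicontinuity.

We may thus assume that $a=a_n$ and that $\pi$ is a mixture of a plan on the diagonal and a plan $\pi^+$ as in the statement. Mix the trivial parallelogram over the first with a parallelogram over $\pi^+$ satisfying \eqref{eq:par}, and let $J$ record the choice. Let $(\varphi,\psi)$ be potentials for $\pi$, defined on the supports of its marginals. The stationary points lie in $N=\{z:\varphi(z)+\psi(z)=0\}$. If $\ell>0$ and $z_a\in N$, then
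\[
h(\ell)=\varphi(x)+\psi(z_a)+\varphi(z_a)+\psi(y)\le h(a(\ell))+h(b(\ell))<h(\ell),
\]
which is absurd. Hence $z_a$ determines $J$, and so does $z_b$. By \eqref{eq:chain}, $\Ent(z_a)=\Ent(z_a|J)-\Sh(J)$, whereas $\Ent(x)\ge\Ent(x|J)-\Sh(J)$. The same holds for $z_b$ and $y$, and \eqref{eq:par} follows.
\end{proof}

For the rest of this section we are in the situation of Lemma~\ref{lem:reduction}. Let $X_0,X_1$ be the compact supports of $\mu_0=\rho_0m$ and $\mu_1=\rho_1m$, and let $\varphi\in C(X_0)$, $\psi\in C(X_1)$ be potentials. Let $\ell_0>0$ be the minimum of $d$ on the support of $\pi$, and fix $R>\operatorname{diam}(X_0\cup X_1)$. Choose $M$, and then $\theta>0$, such that for $\ell\in[\ell_0,R]$ and $e\in[-\ell,R]$,
\[
h(\ell+e)\le h(\ell)+h'(\ell)e+\tfrac M2e^2,\qquad \theta M\le\tfrac14,\qquad\theta h'(\ell)\le\tfrac\ell4 .
\]
In particular $h''\le M$ on $[\ell_0,R]$. Constants $C$ depend only on the data fixed so far.

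A \emph{ray through $z$} is a triple $(x,z,y)\in X_0\times X\times X_1$ such that
\[
\ell:=d(x,y)=d(x,z)+d(z,y)\ge\ell_0,\qquad\varphi(x)+\psi(y)=h(\ell).
\]
We write $r=d(x,z)$ and $\bar r=d(z,y)$, and call $p=h'(\ell)$ the \emph{momentum} of the ray.

\begin{lemma}
For a ray $(x,z,y)$, a point $x'\in X_0$, and $e\in[d(x',z)-r,R]$,
\begin{equation}\label{eq:support}
\varphi(x')-\varphi(x)\le pe+\tfrac M2e^2 .
\end{equation}
The symmetric statement holds for $\psi$. Two rays through the same point satisfy
\begin{equation}\label{eq:monotone}
(r-r')(\bar r-\bar r')\le0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\varphi(x')+\psi(y)\le h(d(x',z)+\bar r)\le h(\ell+e)$, which gives \eqref{eq:support}. Exchanging the endpoints of two rays gives
\[
h(r+\bar r)+h(r'+\bar r')\le h(r+\bar r')+h(r'+\bar r),
\]
and \eqref{eq:monotone} follows from the strict convexity of $h$.
\end{proof}

\subsection{Interpolations with controlled entropy}

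The plan $\pi$ need not be $W_2$-optimal, so \eqref{eq:CD} does not apply to it. We cut it into pieces which are almost $W_2$-optimal. This loses a bounded amount of entropy, and the loss is removed afterwards. Call a random pair $(x,y)$ a \emph{version of $\pi$} if it has the same marginals and the same law of lengths as $\pi$. Such a pair is $h$-optimal, so $\varphi(x)+\psi(y)=h(\ell)$ almost surely.

\begin{proposition}[Finite entropy]\label{prop:finite}
There are a version $(x,y)$ of $\pi$ and random points $z,\bar z$ of finite entropy such that
\[
d(x,z)=d(\bar z,y)=\theta p,\qquad d(z,\bar z)=\ell-2\theta p .
\]
\end{proposition}

\begin{proof}
Let $\delta>0$ be small and $(x,y)\sim\pi$. Set
\[
J=\big(\lfloor\varphi(x)/\delta\rfloor,\lfloor\psi(y)/\delta\rfloor\big)\in\mathbb Z^2,\qquad\ell_J=\E[\ell\,|J].
\]
Conditionally on $J$, let $\gamma$ be a $\CD$ geodesic between the conditional laws of $x$ and $y$. Put
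\[
\tilde\ell=d(\gamma_0,\gamma_1),\qquad
\hat\ell=h^{-1}\big(\varphi(\gamma_0)+\psi(\gamma_1)\big),\qquad
G=\tilde\ell-\hat\ell\in[0,R].
\]
Given $J$, the variables $h(\ell)$ and $h(\hat\ell)$ have the same mean and lie in one interval of length $2\delta$. So $\ell$ and $\hat\ell$ are within $C\delta$ of $\ell_J$, and a Taylor expansion of $h^{-1}$ gives $\E[\hat\ell\,|J]\ge\ell_J-C\delta^2$. By $W_2$-optimality, $\E[\tilde\ell\,|J]\le\E[\ell^2|J]^{1/2}\le\ell_J+C\delta^2$. Hence
\begin{equation}\label{eq:gap}
\E G\le C\delta^2,\qquad|\tilde\ell-\ell_J|\le C\delta+G .
\end{equation}

Let $t_J=\theta h'(\ell_J)/\ell_J$, $z=\gamma_{t_J}$ and $\bar z=\gamma_{1-t_J}$. The density of $x$ given $J=j$ is at most $\rho_0/\mathbb P(J=j)$, and similarly for $y$. Therefore \eqref{eq:CD} gives
\[
\Ent(z|J)\le\Sh(J)+\E\log_+\rho_0(x)+\E\log_+\rho_1(y)+C ,
\]
and by \eqref{eq:chain}, $\Ent(z)\le C+\Sh(J|z)$.

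To bound $\Sh(J|z)$, let $(J',\gamma')$ be a conditionally independent copy of $(J,\gamma)$ given $z$. Put $\Delta=\delta+\sqrt{G+G'}$, so that $\E\Delta\le C\delta$. Let $r=d(\gamma_0,z)$ and $\bar r=d(z,\gamma_1)$, and define $r',\bar r'$ likewise. These four numbers lie in $[C^{-1},R]$. From $\varphi(\gamma_0)+\psi(\gamma_1')\le h(r+\bar r')$ we get
\begin{equation}\label{eq:swap}
\varphi(\gamma_0)-\varphi(\gamma_0')\le h(r+\bar r')-h(r'+\bar r')+CG' .
\end{equation}
Add the same inequality with the two copies exchanged. Since $h''$ is bounded below on compact subsets of $(0,\infty)$, we obtain $(r-r')(\bar r-\bar r')\le C\Delta^2$. By \eqref{eq:gap},
\[
r=\theta h'(\ell_J)+O(\Delta),\qquad\bar r=\ell_J-\theta h'(\ell_J)+O(\Delta).
\]
Both main terms are functions of $\ell_J$ with derivative in $[C^{-1},1]$. It follows that $|\ell_J-\ell_{J'}|\le C\Delta$, and then $|r-r'|\le C\Delta$.

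Now \eqref{eq:swap} and its symmetric version give $|\varphi(\gamma_0)-\varphi(\gamma_0')|\le C\Delta$. The same bound holds for $\psi$, because $\varphi(\gamma_0)+\psi(\gamma_1)=h(\ell_J)+O(\delta)$. Thus $\E|J-J'|\le C$. By conditional independence,
\[
\Sh(J|z)=\Sh(J-J'|z,J')\le\Sh(J-J')\le\E|J-J'|+\log\sum_{k\in\mathbb Z^2}e^{-|k|}\le C .
\]

So $\Ent(z)$ is bounded uniformly in $\delta$, and by symmetry so is $\Ent(\bar z)$. The laws of $(\gamma_0,z,\bar z,\gamma_1)$ are tight. By \eqref{eq:gap}, any limit as $\delta\to0$ has the required properties.
\end{proof}

\begin{proposition}[No loss near the endpoints]\label{prop:ends}
There are a version $(x,y)$ of $\pi$ and random continuous paths $(\xi_t),(\bar\xi_t)$, $t\in[0,\theta]$, such that
\[
d(x,\xi_t)=d(\bar\xi_t,y)=tp,\qquad d(\xi_t,\bar\xi_{t'})=\ell-(t+t')p,
\]
and
\[
\Ent(\xi_t)\le\Ent(\mu_0)+Ct,\qquad\Ent(\bar\xi_t)\le\Ent(\mu_1)+Ct .
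\]
\end{proposition}

\begin{proof}
Take $(x,z,\bar z,y)$ from Proposition~\ref{prop:finite}. Let $\xi$ be a $\CD$ geodesic from $\mu_0$ to the law of $z$, parametrized by $[0,\theta]$ and glued so that $\xi_\theta=z$. Its entropy bound is \eqref{eq:CD}. Apply \eqref{eq:support} with $x'=\xi_0$ and $e=d(x',z)-\theta p$:
\[
\varphi(x')-\varphi(x)\le\frac{d(x',z)^2-d(x,z)^2}{2\theta}-\Big(\frac1{2\theta}-\frac M2\Big)e^2 .
\]
The left-hand side has mean zero. The first term on the right has nonpositive mean, by $W_2$-optimality. Hence $e=0$, and then $\varphi(x')=\varphi(x)$, almost surely. So $d(x',y)\le\ell$ and $\varphi(x')+\psi(y)=h(\ell)$, which forces $d(x',y)=\ell$.

We replace $x$ by $x'$ and repeat the construction at the other end. The chain $x,\xi_t,z,\bar z,\bar\xi_{t'},y$ has total length $\ell=d(x,y)$, which gives the stated distances.
\end{proof}

\subsection{Level and time coordinates}

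For $\eps>0$ and $p\in[h'(\ell_0),h'(R)]$ define
\[
\sigma_0=0,\quad\sigma_a(p)=a(v(p))-\eps p,\quad\sigma_b(p)=b(v(p))-\eps p,\quad
\sigma_1=\sigma_a+\sigma_b=v-2\eps p .
\]
We take $\eps\le\min(\theta/2,1/4)$ so small that $\sigma_a,\sigma_b>0$ and $\sigma_a',\sigma_b'\ge\eps$. Then $0\le\sigma_i'\le v'-2\eps$ for $i\in\{0,a,b,1\}$.

To a ray $(x,z,y)$ we attach its \emph{position} $s$, its \emph{level} $c$, and four \emph{times} $t_i$:
\[
s=r-\eps p,\qquad c=\tfrac\eps2p^2-\varphi(x),\qquad t_i=\frac{s-\sigma_i(p)}p .
\]
These are related through the function
\[
\Phi(z,s)=\min_{x'\in X_0}\Big\{\frac{(d(x',z)-s)_+^2}{2\eps}-\varphi(x')\Big\},\qquad(z,s)\in X\times\R .
\]
The map $s\mapsto\Phi(z,s)-s^2/(2\eps)$ is concave, and the triangle inequality gives
\begin{equation}\label{eq:causal}
\Phi(z',s')\le\Phi(z,s)\qquad\text{whenever }d(z,z')\le s'-s .
\end{equation}
For a ray through $z$ we have
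\begin{equation}\label{eq:touch}
\Phi(z,s)=c,\qquad\Phi(z,s+w)\le c-pw+\frac{w^2}{2\eps}\quad(w\in\R).
\end{equation}
The upper bound follows by taking $x'=x$. The bound $\Phi(z,s)\ge c$ is \eqref{eq:support} with $e=\max(d(x',z)-r,-\eps p)$, since $M\le1/\eps$.

Let $S_z$ be the compact set of positions of the rays through $z$. Call $(z,s)$ \emph{good} if $s$ is a non-isolated point of $S_z$ at which the superdifferential of $\Phi(z,\cdot)$ is differentiable. We denote this derivative by $\kappa(z,s)$. By semiconcavity, for each $z$ almost every $s\in S_z$ is good. By \eqref{eq:touch}, at a good point
\begin{equation}\label{eq:taylor}
\Phi(z,s+w)=c-pw+\tfrac12\kappa(z,s)w^2+o(w^2).
\end{equation}

\begin{lemma}\label{lem:fibre}
Fix $z$, and consider the rays through $z$.
\begin{enumerate}
\item The momentum $p$ and the level $c$ are Lipschitz functions of $s\in S_z$, and $c$ is strictly decreasing. At good points,
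\begin{equation}\label{eq:kappa}
\frac{\mathrm dc}{\mathrm ds}=-p,\qquad\frac{\mathrm dp}{\mathrm ds}=-\kappa,\qquad
-\frac1{v'(p)-\eps}\le\kappa\le\frac1\eps .
\end{equation}
\item On the part of $S_z$ where $|t_i|\le\eps/2$, the time $t_i$ is an injective Lipschitz function of $s$. At good points its derivative is $L_i/p$, where
\[
L_i=1+(\sigma_i'(p)+t_i)\,\kappa
\]
lies between two positive constants depending on $\eps$ but not on $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r=s+\eps p$ and $\bar r=v(p)-\eps p-s$. If two rays had $p>p'$ and $|s-s'|<\eps(p-p')$, then $r>r'$ and $\bar r>\bar r'$, contradicting \eqref{eq:monotone}. So $p$ is a Lipschitz function of $s$. The function $\Phi(z,\cdot)$ is locally Lipschitz and nonincreasing, and by \eqref{eq:touch} it is smaller than $c$ immediately to the right of $s$. This proves the claims on $c$.

By \eqref{eq:touch}, $-p$ belongs to the superdifferential at every point of $S_z$, which gives the two derivatives. Dividing \eqref{eq:monotone} by $(s-s')^2$ and letting $s'\to s$ yields
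\[
(1-\eps\kappa)\big(1+(v'(p)-\eps)\kappa\big)\ge0 ,
\]
and hence the bounds on $\kappa$.

For a fixed value $|t_i|\le\eps/2$, both $r=\sigma_i(p)+(\eps+t_i)p$ and $\bar r=v(p)-r$ are strictly increasing in $p$. By \eqref{eq:monotone}, $t_i$ determines $p$, and therefore $s$. Differentiating $pt_i=s-\sigma_i(p)$ gives the derivative. The bounds on $L_i$ follow from \eqref{eq:kappa} and $-\eps/2\le\sigma_i'+t_i\le v'-3\eps/2$.
\end{proof}

In particular $s$, $p$ and the $t_i$ are determined by $(z,c)$. They are Borel functions of it, since their graphs are closed.

Let $I=[-\eps^3,\eps^2+\eps^3]$, which is contained in $[-\eps/2,\eps/2]$. Let $\cE$ denote the entropy on $X\times\R$ relative to $m\otimes(\mathrm{Leb}/|I|)$. This measure restricts to a probability on $X\times I$.

\begin{proposition}[Change of variables]\label{prop:change}
Let $(Z,c)$ be a random pair such that, almost surely, some ray through $Z$ has level $c$ and time $t_i\in I$. If one of $\cE(Z,c)$ and $\cE(Z,t_i)$ is finite, then so is the other, $(Z,s)$ is almost surely good, and
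\[
\cE(Z,c)=\cE(Z,t_i)+\E\log(L_i/p^2).
\]
\end{proposition}

\begin{proof}
Condition on $Z=z$. By Lemma~\ref{lem:fibre}, both $c$ and $t_i$ are injective Lipschitz functions of $s$, with derivatives $-p$ and $L_i/p$ almost everywhere. These derivatives are bounded away from $0$ and $\infty$ in absolute value. By the one-dimensional area formula, if one of the conditional laws of $s$, $c$, $t_i$ is absolutely continuous, then all three are, and their densities differ by these derivatives. Take logarithms and integrate.
\end{proof}

\subsection{End of the proof}

\emph{A random time shift.}
Take $x,y,\xi,\bar\xi$ from Proposition~\ref{prop:ends}, and an independent variable $T_0$ uniform on $[0,\eps^2]$. Let $\hat p$ be a function of $p$ with finitely many values, so close to $p$ that $|\sigma_i(\hat p)-\sigma_i(p)|\le\eps^3p$ for all $i$. Put
\begin{equation}\label{eq:times}
T_i=T_0+\frac{\sigma_i(\hat p)-\sigma_i(p)}p\in I ,
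\end{equation}
and set $Z_0=\xi_{\eps+T_0}$ and $Z_1=\bar\xi_{\eps-T_1}$. The rays $(x,Z_0,y)$ and $(x,Z_1,y)$ have the same level $c$. Their positions are $s_0=T_0p$ and $s_1=s_0+\sigma_1(\hat p)$, and $d(Z_0,Z_1)=s_1-s_0$. For $i=0,1$, the time $t_i$ of the ray through $Z_i$ is $T_i$.

Let $T$ be uniform on $I$ and independent of the paths. The law of $(Z_1,T_1)$ is that of $(\bar\xi_{\eps-T},T)$ conditioned on an event of probability $1/(1+2\eps)$. The same holds for $(Z_0,T_0)$ and $(\xi_{\eps+T},T)$. By Proposition~\ref{prop:ends} and \eqref{eq:condition}, as $\eps\to0$,
\begin{equation}\label{eq:endentropy}
\cE(Z_i,T_i)\le\Ent(\mu_i)+o(1),\qquad i=0,1 .
\end{equation}
By Proposition~\ref{prop:change}, $\cE(Z_i,c)$ is finite and $(Z_i,s_i)$ is almost surely good.

Let $\Lambda=(c,\hat p)$. Since $\hat p$ is a function of $(Z_i,c)$, the chain rule gives
\begin{equation}\label{eq:label}
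\cE(Z_i,c)=\Ent(Z_i|\Lambda)+\cE_\Lambda ,
\end{equation}
where $\cE_\Lambda$ is the entropy of $\Lambda$ relative to the product of $\mathrm{Leb}/|I|$ and the counting measure. Both terms are bounded below, because $c$ is bounded and $\hat p$ takes finitely many values. So both are finite.

\smallskip
\emph{Convexity on each level.}
Conditionally on $\Lambda$, let $\zeta$ be a $\CD$ geodesic between the conditional laws of $Z_0$ and $Z_1$. We need \eqref{eq:CD} at two times only, which is a Borel condition, so the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} provides a measurable choice.

The function $U_c(z)=\inf\{s:\Phi(z,s)<c\}$ is $1$-Lipschitz by \eqref{eq:causal}. By \eqref{eq:touch} it equals the position of any ray of level $c$ through $z$. Thus
\[
\E[U_c(\zeta_1)-U_c(\zeta_0)\,|\Lambda]=\sigma_1(\hat p),\qquad
\E[d(\zeta_0,\zeta_1)^2|\Lambda]\le\sigma_1(\hat p)^2 .
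\]
By the equality case of the Cauchy--Schwarz inequality, almost surely
\[
U_c(\zeta_1)-U_c(\zeta_0)=d(\zeta_0,\zeta_1)=\sigma_1(\hat p).
\]

We claim that $\zeta$ again runs along a ray. For $i=0,1$, the pair $(\zeta_i,\Lambda)$ has the law of $(Z_i,\Lambda)$. So almost surely there is a ray $(x_i,\zeta_i,y_i)$ of level $c$, whose position $s_i=U_c(\zeta_i)$ is good and whose momentum is rounded to $\hat p$. By \eqref{eq:causal},
\[
\Phi(\zeta_1,s_1+w)\le\Phi(\zeta_0,s_0+w)\qquad(w\in\R),
\]
with equality at $w=0$. By \eqref{eq:taylor} the two rays have the same momentum $p$. They therefore have the same length $\ell$, and $\varphi(x_0)=\varphi(x_1)$. So $\varphi(x_0)+\psi(y_1)=h(\ell)$, while
\[
d(x_0,\zeta_0)+d(\zeta_0,\zeta_1)+d(\zeta_1,y_1)=(s_0+\eps p)+(s_1-s_0)+(\ell-s_1-\eps p)=\ell .
\]
Hence $d(x_0,y_1)=\ell$, and each $(x_0,\zeta_t,y_1)$ is a ray of level $c$ and momentum $p$. This proves the claim.

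From now on, for $i\in\{0,a,b,1\}$, let $Z_i$ be the point of $\zeta$ at distance $\sigma_i(\hat p)$ from $\zeta_0$. Its position is $s_i=s_0+\sigma_i(\hat p)$. Its time $t_i$ is the variable $T_i$ of \eqref{eq:times}, now with $T_0=s_0/p\in[0,\eps^2]$. For $i=0,1$ this redefinition does not change the law of $(Z_i,c,p,T_i)$, so \eqref{eq:endentropy} remains true. Formula \eqref{eq:label} holds for all four indices.

The fractions $\sigma_a/\sigma_1$ and $\sigma_b/\sigma_1$ add up to $1$. Summing \eqref{eq:CD} at these two times and using \eqref{eq:label}, we obtain
\begin{equation}\label{eq:transversal}
\cE(Z_a,c)+\cE(Z_b,c)\le\cE(Z_0,c)+\cE(Z_1,c)-K\,\E[\sigma_a(\hat p)\sigma_b(\hat p)] .
\end{equation}
The last expectation equals $\int a(d)b(d)\dd\pi+O(\eps)$.

\smallskip
\emph{Comparison of the Jacobians.}
By \eqref{eq:transversal}, Proposition~\ref{prop:change} applies to all four points. Write $\kappa_i=\kappa(Z_i,s_i)$ and $L_i=1+(\sigma_i'(p)+T_i)\kappa_i$. By \eqref{eq:causal}, $\Phi(Z_1,s_1+w)\le\Phi(Z_i,s_i+w)$ for all $w$. Comparing the expansions \eqref{eq:taylor} gives
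\[
\kappa_a\ge\kappa_1,\qquad\kappa_b\ge\kappa_1 .
\]
The numbers $\sigma_a'+T_a$ and $\sigma_b'+T_b$ lie in $[0,v'-\eps)$, and $T_a+T_b=T_0+T_1$. By \eqref{eq:kappa} the two factors in the next line are positive, and
\[
L_aL_b\ge\big(1+(\sigma_a'+T_a)\kappa_1\big)\big(1+(\sigma_b'+T_b)\kappa_1\big)\ge L_1+T_0\kappa_1 .
\]
If $\kappa_1<0$, then \eqref{eq:kappa} gives $L_1\ge(\eps-T_1)|\kappa_1|\ge\frac\eps2|\kappa_1|$, so that $T_0|\kappa_1|\le2\eps L_1$. In all cases $L_aL_b\ge(1-2\eps)L_1$. Also $L_0=1+T_0\kappa_0\le1+\eps$. Hence
\begin{equation}\label{eq:longitudinal}
\frac{L_0L_1}{L_aL_b}\le\frac{1+\eps}{1-2\eps}.
\end{equation}

Since $T_i\in I$, we have $\Ent(Z_i)\le\cE(Z_i,T_i)$. Insert Proposition~\ref{prop:change} into \eqref{eq:transversal}. The terms $\E\log p^2$ cancel, and \eqref{eq:endentropy} and \eqref{eq:longitudinal} give
\[
\Ent(Z_a)+\Ent(Z_b)\le\Ent(\mu_0)+\Ent(\mu_1)-K\int a(d)b(d)\dd\pi+o(1).
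\]

Let $\eps\to0$. The laws of $Z_0$ and $Z_1$ tend to $\mu_0$ and $\mu_1$, and those of $Z_a$ and $Z_b$ are tight. The variable $\ell=v(p)$ has the same law as under $\pi$. The four sides of the quadruple are $a(\ell)$ or $b(\ell)$ up to $O(\eps)$, and $d(Z_0,Z_1)=\ell+O(\eps)$. So any limit of $(Z_0,Z_a,Z_b,Z_1)$ is an $(a,b)$-parallelogram over $\pi$. It satisfies \eqref{eq:par} by lower semicontinuity. \qed

\section{Applications}\label{sec:app}

\subsection{Convexity for other transport exponents}\label{sec:Wq}

The next statement uses only property (ii). Its case $q=2$ is the implication (ii)$\Rightarrow$(i), and completes the proof of Theorem~\ref{thm:par}.

\begin{corollary}
Assume \textup{(ii)}, and let $1<q<\infty$. Let $\pi$ be optimal for $h(\ell)=\ell^q$, with $A:=\int d^2\dd\pi<\infty$ and with marginals $\mu_0,\mu_1$ of finite entropy. Then some $W_q$-geodesic from $\mu_0$ to $\mu_1$ satisfies
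\[
\Ent(\mu_t)\le(1-t)\Ent(\mu_0)+t\Ent(\mu_1)-\tfrac K2t(1-t)A,\qquad t\in[0,1].
\]
\end{corollary}

\begin{proof}
Take $a=b=\ell/2$. The law $\mu_{1/2}$ of one of the points $z_a,z_b$ satisfies the inequality for $t=1/2$. Its couplings with $\mu_0$ and $\mu_1$ are optimal, by the triangle inequality for $W_q$, and their lengths have second moment $A/4$. Repeating the construction gives the inequality at all dyadic times. Completeness and lower semicontinuity extend it to $[0,1]$.
\end{proof}

\subsection{The five gradients inequality}

From now on the space satisfies $\CD(K,\infty)$. To differentiate \eqref{eq:par} we adapt the first order calculus of \cite{AGS,Gigli}.

\begin{lemma}\label{lem:variation}
Let $f$ be bounded and Lipschitz, let $w\ge0$ be bounded and Borel, and let $\delta_n\downarrow0$. Let $(x_n,z_n)$ be random pairs with $x_n\sim\mu$ and $d(x_n,z_n)\le\delta_nw(x_n)$. If $\Ent(\mu)$ and $\sup_n\Ent(z_n)$ are finite, then
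\[
\limsup_n\delta_n^{-1}\,\E[f(x_n)-f(z_n)]\le\int w\,|Df|\dd\mu .
\]
\end{lemma}

\begin{proof}
Let $B$ be a Borel set on which $w\le w_0$ and $|Df|\le w_1$. By partitioning $X$, it suffices to show that the event $\{x_n\in B\}$ contributes at most $w_0w_1\mu(B)$ to the upper limit.

Discard the event where $x_n$ lies outside a fixed large ball, or where the density of $x_n$ or of $z_n$, evaluated at that point, exceeds a large number $\lambda$. By the entropy bounds its probability is small uniformly in $n$. So is its contribution, because $f$ is Lipschitz.

What remains is a coupling of two measures $\alpha_n,\beta_n\le\lambda m$ of mass at most $\mu(B)$, supported in a fixed bounded set. Join them using Theorem~\ref{thm:Rajala}, and let $\nu_n\le C\lambda m$ be the time average of the geodesic. By \eqref{eq:wug} and the Cauchy--Schwarz inequality,
\[
\int f\dd(\alpha_n-\beta_n)\le\delta_nw_0\,\mu(B)^{1/2}\Big(\int|Df|^2\dd\nu_n\Big)^{1/2}.
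\]
The measures $\nu_n-\alpha_n$ have uniformly bounded densities and tend to $0$ against bounded Lipschitz functions, hence against all functions in $L^1(m)$. As $\alpha_n$ is carried by $B$, the upper limit of the last integral is at most $w_1^2\mu(B)$.
\end{proof}

For the quadratic cost, the next lemma is a form of the metric Brenier theorem of \cite{AGS}.

\begin{lemma}\label{lem:Brenier}
Let $\pi$ be $h$-optimal, with marginals of finite entropy and bounded Lipschitz potentials $(\varphi,\psi)$. Then $\pi$-almost everywhere
\[
|D\varphi|(x)=|D\psi|(y)=h'(d(x,y)).
\]
\end{lemma}

\begin{proof}
The lengths are bounded, because the potentials are. For $\pi$-a.e.\ $(x,y)$ we have $\varphi(x')-\varphi(x)\le h(d(x',y))-h(d(x,y))$ for all $x'$. So $|D\varphi|(x)\le h'(d(x,y))$.

Suppose that, for some $\ell_1>0$, the set $\{d(x,y)\ge\ell_1,\ |D\varphi|(x)<h'(\ell_1)\}$ has positive measure. Condition $\pi$ on it, and apply Theorem~\ref{thm:par} with $a(\ell)=\min(\ell,\delta)$ and $\delta<\ell_1$. Then $\Ent(z_a)$ is bounded as $\delta\to0$, $d(x,z_a)=\delta$, and
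\[
\varphi(x)-\varphi(z_a)\ge h(\ell)-h(\ell-\delta)\ge\delta\,h'(\ell_1-\delta).
\]
Lemma~\ref{lem:variation} gives $\E|D\varphi|(x)\ge h'(\ell_1)$, a contradiction. The argument for $\psi$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:five}]
\emph{Regular densities.} We show that, for every nondecreasing left-continuous function $g$ with $g(0)=0$,
\begin{equation}\label{eq:fiveg}
\int g(d)\,\big[\partial_\varphi\log\rho_0(x)+\partial_\psi\log\rho_1(y)\big]\dd\pi\ \ge\ K\int g(d)\,d\dd\pi .
\end{equation}
By Lemma~\ref{lem:Brenier} and \eqref{eq:calculus}, the choice $g=H'\circ h'$ gives \eqref{eq:five}. By monotone approximation we may assume that $g$ is Lipschitz.

For small $\delta$, the function $a=\delta g$ defines a splitting. Put $f_i=\log\rho_i$. Every random point $z$ satisfies $\Ent(z)\ge\E f_i(z)$, so Theorem~\ref{thm:par} gives
\begin{equation}\label{eq:beforelimit}
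K\int g(d)\,(d-\delta g(d))\dd\pi\le
\frac{\E[f_0(x)-f_0(z_a)]}\delta+\frac{\E[f_1(y)-f_1(z_b)]}\delta .
\end{equation}
By Lemma~\ref{lem:Brenier}, $g(\ell)=w(x)$ for a bounded function $w$ which does not depend on the optimal plan. Since $\varphi(x)-\varphi(z_a)\ge h(\ell)-h(\ell-\delta g(\ell))$, we have
\[
\liminf_{\delta\to0}\delta^{-1}\E[\varphi(x)-\varphi(z_a)]\ge\int w\,|D\varphi|\,\rho_0\dd m .
\]
Apply Lemma~\ref{lem:variation} to $\varphi+\eps f_0$ and subtract the last inequality. Dividing by $\eps$ and letting $\eps\downarrow0$, we get
\[
\limsup_{\delta\to0}\delta^{-1}\E[f_0(x)-f_0(z_a)]\le\int w\,(\partial_\varphi f_0)\,\rho_0\dd m .
\]
The second term of \eqref{eq:beforelimit} is treated in the same way, and \eqref{eq:fiveg} follows.

\smallskip
\emph{Sobolev densities on a bounded $\RCD$ space.} By monotone approximation we may assume that $H'$ is continuous on $[0,\infty)$. Lipschitz functions are dense in $W^{1,2}$, so there are regular densities $\rho_i^n\to\rho_i$ in $W^{1,2}$. Choose optimal plans $\pi_n$ and uniformly bounded, uniformly Lipschitz potentials $(\varphi_n,\psi_n)$. Along a subsequence they converge, weakly and pointwise respectively, to an optimal plan $\tilde\pi$ and potentials $(\tilde\varphi,\tilde\psi)$ for $\rho_0m,\rho_1m$. By Lemma~\ref{lem:Brenier},
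\[
\int|\nabla\varphi_n|^2\rho_0^n\dd m=\int h'(d)^2\dd\pi_n\ \longrightarrow\ \int h'(d)^2\dd\tilde\pi=\int|\nabla\tilde\varphi|^2\rho_0\dd m .
\]
The gradients are uniformly bounded and converge weakly, so $\nabla\varphi_n\to\nabla\tilde\varphi$ strongly in $L^2(\rho_0m)$. Moreover $\nabla\rho_0=0$ a.e.\ on $\{\rho_0=0\}$. The same holds for $\psi_n$ and $\rho_1$. Hence \eqref{eq:five} passes to the limit, and holds for $\tilde\varphi,\tilde\psi,\tilde\pi$.

Finally $\varphi$, $\tilde\varphi$ and their average are all Kantorovich potentials. By Lemma~\ref{lem:Brenier} their gradients have the same norm $\rho_0m$-a.e., so $\nabla\varphi=\nabla\tilde\varphi$ there. Likewise $\nabla\psi=\nabla\tilde\psi$ holds $\rho_1m$-a.e. The same lemma shows that $d$ has the same law under $\pi$ and $\tilde\pi$.
\end{proof}

\subsection{Dissipation along the JKO scheme}

\begin{proof}[Proof of Theorem \ref{thm:JKO}]
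First let $F$ and $f$ be as in Proposition~\ref{prop:JKO}, and let $\pi$ be $h$-optimal between $\rho m$ and $fm$. Since $\log\rho$ is a decreasing function of $\varphi$, \eqref{eq:calculus} gives $\partial_\varphi\log\rho=-|D\log\rho|$. So \eqref{eq:fiveg} yields
\begin{equation}\label{eq:master}
\int g(d)\,\big[|D\log\rho|(x)+Kd\big]\dd\pi\le\int g(d)\,|D\log f|(y)\dd\pi .
\end{equation}

For part (2), Lemma~\ref{lem:Brenier} gives $p=h'(d)$ and $d=v(p)$. Take $g=H'\circ h'$ in \eqref{eq:master}. The inequality $H(p')\ge H(p)+H'(p)(p'-p)$, with $p'=|D\log f|(y)$, then gives \eqref{eq:Fisher1}. If $h''\ge-K$, the function $k(\ell)=h'(\ell)+K\ell$ is nondecreasing and vanishes at $0$. We may then take $g=H'\circ k$ and use the tangent to $H$ at $k(d)$. This gives \eqref{eq:Fisher2}.

For part (1), take $g=\mathbf 1_{(0,\infty)}$. By Lemma~\ref{lem:Brenier}, $|D\rho|(x)=0$ for $\pi$-a.e.\ pair with $d=0$. Thus \eqref{eq:master} implies
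\begin{equation}\label{eq:BVregular}
\TV(\rho)+K\int d\dd\pi\le\int\lip f\dd m .
\end{equation}

Now let $F$ and $f$ be as in part (1). Choose regular densities $f_n\to f$ in $L^1$ with $\int\lip f_n\dd m\to\TV(f)$. Write $F=\sup_kl_k$ with $l_k$ affine and with $l_1,l_2$ of different slopes. For $n\ge2$ the function $F_n=n^{-1}\log\sum_{k\le n}e^{nl_k}$ is smooth, with $F_n''>0$ and
\[
\max_{k\le n}l_k\le F_n\le F+n^{-1}\log n .
\]
Let $\rho_n$ be the minimizer for $F_n$ and $f_n$, and let $\pi_n$ be an optimal plan. Testing with the density $1$ shows that $\int F_n(\rho_n)\dd m$ is bounded above. Since the slopes of the $l_k$ are unbounded above, $(\rho_n)$ is uniformly integrable.

Along a subsequence, $\rho_n\to\rho$ weakly in $L^1$ and $\pi_n\to\pi$ weakly. The cost is bounded and continuous, so $\pi$ is $h$-optimal and the transport costs converge. Using the convex minorants $\max_{k\le k_0}l_k$ and letting $k_0\to\infty$, we get $\int F(\rho)\dd m\le\liminf\int F_n(\rho_n)\dd m$. Hence $\rho$ minimizes \eqref{eq:JKO}. Being convex, $\TV$ is weakly lower semicontinuous, and \eqref{eq:BVregular} passes to the limit.
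\end{proof}

We end with the limit of small time steps. Let $P_t$ be the heat flow, that is, the $L^2$ gradient flow of $\frac12\int|Df|^2\dd m$. In general it is nonlinear.

\begin{corollary}
Let $(X,d,m)$ satisfy $\CD(K,\infty)$, and let $m$ have finite second moment. For every regular density $f$ and every $t>0$,
\[
\int H\big(e^{Kt}|D\log P_tf|\big)\,P_tf\dd m\le\cI_H(f).
\]
\end{corollary}

\begin{proof}
Let $\tau=t/n$, with $n$ so large that $1+K\tau>0$. Let $\rho_n$ be obtained from $f$ by $n$ JKO steps for the entropy, with $h(\ell)=\ell^2/(2\tau)$. Applying \eqref{eq:Fisher2} at each step to a dilate of $H$ gives
\[
\int H\big((1+K\tau)^n|D\rho_n|/\rho_n\big)\,\rho_n\dd m\le\cI_H(f).
\]
The proof of Proposition~\ref{prop:JKO} shows that $\inf f\le\rho_n\le\sup f$, and the case $H(p)=p^2$ bounds $|D\rho_n|$ in $L^2$. By \cite[Corollary 8.2 and Theorem 9.3]{AGS}, the JKO scheme converges to the heat flow, so $\rho_n\to P_tf$ weakly. Any weak limit of $|D\rho_n|$ is at least $|DP_tf|$. The function $(\rho,w)\mapsto\rho H(w/\rho)$ is convex, and nondecreasing in $w$, so the inequality passes to the limit.
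\end{proof}

\end{document}
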